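# Coulomb Friction Realizes Every Continuous Function: Limits of Unbiased Randomized Smoothing for Contact Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased first-order smoothing of a contact simulator rests on splitting its derivative into a classical gradient and jumps across surfaces. We ask whether the continuous-time dynamics behind the simulator have this structure, and show that in general they have no regularity beyond continuity. Consider rigid-body systems with Coulomb friction, constant Jacobians, closed contacts, bounded forces and a unique motion. We prove that their input-output maps over unit time are exactly the continuous functions on a cube. With rational data, they are exactly the computable functions. The mechanisms we build for this purpose have unique motions on a whole orthant of initial velocities, and implicit time-stepping converges on them. For one of them, the gradient-plus-jumps formula returns zero although the smoothed gradient is positive. For others, first-order variance grows at any prescribed computable rate as the simulator is refined, or the smoothed gradient has no unbiased estimator with finite variance and finite expected running time on a Turing machine.

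## 1 Introduction

Randomized smoothing is a standard way to extract useful gradients from contact dynamics. Suh et al. [2022] showed that averaging simulator gradients is biased at discontinuities. Scheffler et al. [2026] identified this bias as an integral of jumps over discontinuity surfaces and derived estimators that remove it. Their formula requires a piecewise-$\mathcal C^1$ map. They justify this hypothesis for fixed-step simulators, in which events cannot accumulate.

A simulator, however, stands in for a physical system, and the two need not have the same derivatives [Stewart and Anitescu, 2010, Shu et al., 2026]. One would like to know whether gradients and jumps also describe the derivative of the physical system, and whether its smoothed gradient can be estimated without bias. Coulomb friction can make a motion non-unique, as in the Painlevé paradox [Champneys and Várkonyi, 2016]. We therefore ask these questions where the motion is unique and time-stepping converges.

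We answer them by determining all maps that arise in this situation when Jacobians are constant, contacts stay closed and forces stay bounded. Every continuous function arises, exactly and in unit time, from accumulating stick-slip transitions. Rational mechanisms give exactly the computable functions. Both questions then have negative answers, and time-stepping has no general order of convergence.

Universality is known in other forms. Linkages draw algebraic curves [Kapovich and Millson, 2002]. Turing machines can be simulated by frictional linkages [Reif and Sun, 2003], piecewise-constant vector fields [Asarin et al., 1995], Skorokhod problems [Gamarnik and Katz, 2015] and billiards [Miranda and Ramos, 2025]. Polynomial differential equations produce every computable function in the limit of infinite time [Bournez et al., 2007]. Equations with a general computable right-hand side can have unique solutions of arbitrarily high complexity [Ko, 1983].

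The work closest to ours is that of Asarin and Maler [1998], from which we take the idea of running infinite computations in finite time along nested, shrinking spirals. Their systems depend discontinuously on the initial state and do not allow arbitrary convex combinations of velocities on switching surfaces. Friction does allow such combinations, so spurious motions can start at an accumulation point. Our main technical contribution is a loop and an arbitrarily strong amplifier that have a unique solution from *every* state. To our knowledge, no exact finite-time universality theorem was known for Coulomb friction or for piecewise-constant Filippov systems with unique solutions.

Section 2 fixes the model. Section 3 states and proves the characterization, Section 4 applies it to gradient estimation, and Section 5 discusses its scope. Proofs of the lemmas and propositions are in the appendices.

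## 2 Background

Throughout, $\|\cdot\|$ is the maximum norm, $y_+=\max(y,0)$ and $\operatorname{clip}(y)=\min(1,y_+)$. The set-valued sign $\operatorname{Sgn}$ satisfies $\operatorname{Sgn}(0)=[-1,1]$.

### 2.1 Frictional mechanisms

A *mechanism* has coordinates $q\in\mathbb R^d$, unit mass matrix, a constant applied force $\tau$, and finitely many contacts with one tangential direction each. Its normal and tangential Jacobians $N$ and $T$ are arbitrary constant matrices. They model flat contacts connected by ideal linear transmissions. With friction coefficient $\mu>0$, the Signorini–Coulomb equations are

$$
\dot q=v,\qquad \dot v=\tau+N^\top\lambda+T^\top\beta,\qquad 0\le\lambda\perp Nq\ge0,\qquad \beta_i\in-\mu\lambda_i\operatorname{Sgn}(T_iv). \tag{1}
$$

A *motion* is an absolutely continuous velocity $v$ on $[0,1]$ that satisfies (1) almost everywhere, with $q(0)=0$ and some integrable forces $\lambda,\beta$.

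An *experiment* consists of a mechanism, an affine launch map $x\mapsto v(0)\in\ker N$ defined on $[0,1]^n$, and an affine readout $\ell$. It is *rational* if all these data are rational. It is *regular* if each $x$ gives exactly one motion, along which $Nq\equiv0$ and the forces can be chosen bounded uniformly in $x$. Its *response* is then

$$f(x)=\ell(v(1)).$$

The implicit scheme of Stewart and Trinkle [1996], with $1/h$ steps of length $h$, reads

$$
v^+=v+h(\tau+N^\top\lambda+T^\top\beta),\quad q^+=q+hv^+,\quad 0\le\lambda\perp Nq^+\ge0,\quad \beta_i\in-\mu\lambda_i\operatorname{Sgn}(T_iv^+). \tag{2}
$$

Selecting a solution at each step gives a simulated response $f^h$. Responses and their approximations are extended to $\mathbb R^n$ by clipping the input to the cube.

### 2.2 Randomized smoothing

Let $\omega\sim\mathcal N(0,\sigma^2I)$ have density $\varphi_\sigma$, and let $f_\sigma(x)=\mathbb E f(x+\omega)$. Suppose that $f$ is piecewise-$\mathcal C^1$, with vector-valued jumps $s_i$ across finitely many hypersurfaces $\Sigma_i$. When both terms are integrable, Scheffler et al. [2026, Theorem 1] give

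$$
\nabla f_\sigma(x)=\mathbb E\,\nabla f(x+\omega)+\sum_i\int_{\Sigma_i}\varphi_\sigma(z-x)\,s_i(z)\,d\mathcal H^{n-1}(z). \tag{3}
$$

The first-order bundled gradient (FoBG) samples the first term. Their corrected estimator (CFoBG) adds a zeroth-order estimate of the second.

### 2.3 Computable functions

A function is *piecewise affine* (PA) if it is built from affine functions by linear combinations and maxima. It is *piecewise linear* (PL) if it is built in the same way from linear forms.

A function on a cube is *computable* if an algorithm, given a rational $\varepsilon>0$, outputs a rational PA function within $\varepsilon$ of it everywhere. The minimum of a computable function over a rational box can be computed to any precision.

## 3 Method

**Theorem 1.** *Fix $n\ge1$ and a rational $\mu>0$.*

*(i) A function on $[0,1]^n$ is the response of a regular experiment if and only if it is continuous. The number of coordinates and contacts needed depends only on $n$.*

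*(ii) It is the response of a rational regular experiment if and only if it is computable.*

*(iii) In both cases, the experiment can be chosen with two further properties.*

- *The space $\ker N$ is spanned by some of the coordinates, called sliders. There is a constant $C_0$ such that the motion is unique from every $v(0)\in\ker N$ whose slider velocities all exceed $C_0$.*
- *From the launch states, every step of (2) is solvable. As $h\to0$, $f^h\to f$ uniformly, whichever solutions are selected.*

Appendix A proves the "only if" statements. They are instances of the principle that unique solutions of differential inclusions are stable and computable [Collins and Graça, 2009]. For the "if" statements, we first show that friction can execute a family of piecewise-constant inclusions, and then program these inclusions.

### 3.1 From friction to switching fields

*Switching fields* are the set-valued maps on $\mathbb R^k$ generated from constant vectors by sums and by tests

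$$
\operatorname{if}(\gamma;F,G)(u)=\begin{cases}F(u),&\gamma(u)>0,\\ \operatorname{conv}\big(F(u)\cup G(u)\big),&\gamma(u)=0,\\ G(u),&\gamma(u)<0,\end{cases}
$$

where the *guard* $\gamma$ is a linear form. PL guards give nothing more. Indeed, every PL function can be written with maxima and minima of linear forms, and

$$
\begin{aligned}
\operatorname{if}(\max(\gamma,\gamma');F,G)&=\operatorname{if}\big(\gamma;F,\operatorname{if}(\gamma';F,G)\big),\\
\operatorname{if}(\min(\gamma,\gamma');F,G)&=\operatorname{if}\big(\gamma;\operatorname{if}(\gamma';F,G),G\big).
\end{aligned}
$$

A switching field is bounded and has a closed graph and nonempty convex values. Hence $\dot u\in F(u)$ has a solution from every state. We call $F$ *well posed* if this solution is unique, forward in time, from every state of $\mathbb R^k$. Guards are homogeneous, so if $u(t)$ is a solution, then so is $e\,u(t/e)$ for every $e>0$.

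**Lemma 1** (Friction executes switching fields). *For every switching field $F$ on $\mathbb R^k$ there are a mechanism with $k+1$ sliders and a constant $C_0$ with the following properties. Let $v(0)\in\ker N$ have slider velocities $p_0,\dots,p_k>C_0$. Then:*

- *every motion keeps all contacts closed, and its forces are bounded by a constant;*
- *motions correspond bijectively to solutions of $\dot u\in F(u)$, through $u_j=p_j-p_0$;*
- *the scheme (2) becomes $u^+\in u+hF(u^+)$ and is always solvable.*

*If $F$ is rational, the mechanism is rational and is constructed effectively.*

The idea is that a contact with friction bound $\theta$ and friction force $\beta$ splits $\theta$ into the nonnegative parts $(\theta-\beta)/2$ and $(\theta+\beta)/2$. The sign of the slip velocity decides which part vanishes. Passing the two parts on as loads for other contacts performs a test.

### 3.2 Programming well-posed switching fields

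A map $G:[0,1]^l\to\mathbb R^{l'}$ is *realizable* if there is a well-posed switching field, with coordinates $(e,x,w)$, such that:

- the unit $e$ and the input $x$ always have zero velocity;
- the solution from $(1,x,0)$ holds $G(x)$ in designated coordinates of $w$ at all times $t\ge1$.

By scaling, the solution from $(e,ex,0)$ holds $eG(x)$ for $t\ge e$. We say that $G$ is *rationally realizable* if the field can be chosen with rational coefficients. From now on, fix

$$\kappa=\tfrac{15}{16},\qquad \rho=\kappa^4,\qquad a_j=\tfrac12\rho^j .$$

Bernoulli's inequality gives $\rho^2\ge\frac12$.

**Lemma 2** (Basic operations). *PA maps are realizable. Pairs and compositions of realizable maps are realizable.*

**Lemma 3** (Infinite loops). *If $P:[0,1]^l\to[0,1]^l$ and $Q:[0,1]^l\to\mathbb R$ are realizable, then so is $\sum_{j\ge0}\rho^j\,Q\circ P^j$.*

Both lemmas preserve rationality. A *tent* is a function $(\nu-\|x-\zeta\|)_+$ with dyadic center $\zeta\in[0,1]^l$ and dyadic radius $\nu\in[0,1]$.

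**Lemma 4** (Products and open sets).

*(a) Multiplication is rationally realizable.*

*(b) Given tents $t_j$ and rationals $\varepsilon_j>0$, there are $\varepsilon_j'\in(0,\varepsilon_j]$ such that $\sum_j\varepsilon_j't_j$ is continuous and realizable. If the given sequences are computable, this sum is computable and rationally realizable.*

*(c) For every continuous $\psi$ on a cube, there is a continuous realizable $\chi$ with values in $[0,1]$ and $\{\chi>0\}=\{\psi>0\}$. If $\psi$ is computable, then $\chi$ is computable and rationally realizable.*

Part (c) detects the sign of an arbitrary function. The signal may be extremely weak, because each step of the computation shrinks it. The next lemma recovers it.

**Lemma 5** (Amplifier). *For every sequence of rationals $\delta_j\in(0,1]$, there is a realizable map $\operatorname{amp}:[0,1]^2\to[0,1]$ with*

$$\operatorname{amp}(0,a)=0\ \text{ for all }a,\qquad \operatorname{amp}(\delta,a_j)\ge a_j\ \text{ whenever }\delta\ge\delta_j .$$

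*If $(\delta_j)$ is computable, then $\operatorname{amp}$ is rationally realizable.*

An outward spiral with a fixed growth ratio would amplify any signal, but it could also leave the origin spontaneously. Our spiral lowers its own growth ratio by a tiny amount at each turn. It can therefore make as many turns as we need, while no solution can have infinitely many turns in its past.

### 3.3 Realizing an arbitrary function

**Theorem 2.** *Every continuous $g:[0,1]^n\to\mathbb R$ is realizable, by a field whose size depends only on $n$. Every computable $g$ is rationally realizable.*

*Proof.* After a rational affine change of values, assume $\frac14\le g\le\frac34$.

*Step 1: comparators.* Lemma 4(c) gives functions $\chi_\pm(x,y)$ on $[0,1]^{n+1}$ that are positive exactly where $\pm(g(x)-y)>0$. The continuous function

$$\chi_++\chi_-+\big(a_j^2-|g(x)-y|\big)_+$$

is positive everywhere. Let $\delta_j\in(0,1]$ be a rational lower bound for it, chosen computably if $g$ is computable. Then $\chi_\pm\ge\delta_j$ wherever $\pm(g(x)-y)\ge a_j^2$. Take $\operatorname{amp}$ from Lemma 5.

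*Step 2: successive approximation.* By Lemmas 2 and 4(a), the following maps are realizable:

$$
\begin{aligned}
Q(x,y,a)&=\min\big(a,\operatorname{amp}(\chi_+(x,y),a)\big)-\min\big(a,\operatorname{amp}(\chi_-(x,y),a)\big),\\
P(x,y,a)&=\big(x,\ \operatorname{clip}(y+a\,Q(x,y,a)),\ \rho a\big).
\end{aligned}
$$

Write $P^j(x,\frac12,\frac12)=(x,y_j,a_j)$ and $d_j=|g(x)-y_j|$. Step $j$ moves $y_j$ in the direction of $g(x)$ by at most $a_j^2$, and by exactly $a_j^2$ if $d_j\ge a_j^2$. The clip is never active, since $a_j^2\le\frac14$.

We claim that $d_j\le a_j^2/(1-\rho^2)$. This holds for $j=0$. If $d_j\ge a_j^2$, then

$$d_{j+1}=d_j-a_j^2\le\frac{\rho^2a_j^2}{1-\rho^2}=\frac{a_{j+1}^2}{1-\rho^2}.$$

Otherwise $d_{j+1}\le a_j^2$, which obeys the same bound because $\rho^2\ge\frac12$. Thus $y_j\to g(x)$, that is,

$$g(x)=\tfrac12+\tfrac12\sum_{j\ge0}\rho^j\,Q\big(P^j(x,\tfrac12,\tfrac12)\big).$$

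Lemma 3 realizes this sum. When real coefficients are allowed, $g$ enters the construction only through the affine change of values and the real constants $\pi$ in the proof of Lemma 4. The size of the field then depends only on $n$. □

*Proof of Theorem 1, "if" statements and (iii).* Apply Lemma 1 to a field realizing $g$. Launch with $p_0=C_0+1$ and $u=(1,x,0)$, and read the output coordinate of $u$. This experiment is regular and has response $g$. Well-posedness of the field gives the first property in (iii).

If $f^h$ did not converge uniformly, there would be $h_j\to0$ and $x_j\to x$ with $f^{h_j}(x_j)$ bounded away from $g(x)$. By the closure theorem stated in Appendix A, a subsequence of the interpolated discrete trajectories converges to a solution from $(1,x,0)$. Its output is $g(x)$, a contradiction. □

**Filippov systems.** Choose a single-valued selection of a well-posed switching field that is constant on polyhedral cones. Its Filippov regularization is contained in the field and has solutions from every state, so it has the same flow. Theorem 2 therefore also holds for piecewise-constant Filippov systems with unique forward solutions.

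## 4 Applications to differentiable simulation

In this section $n=1$, and $\Psi$ is any computable function with positive integer values. The experiments in Propositions 1–3 are rational and regular, and they satisfy Theorem 1(iii).

### 4.1 Gradients and jumps do not account for the derivative

**Proposition 1.** *There is an experiment for which the right-hand side of (3) vanishes for all $x$ and $\sigma$, while $f_\sigma'(x)>0$ for all $x$ and $\sigma$. There is also one whose response is nowhere differentiable on $(0,1)$.*

*Proof.* The Cantor function is computable and continuous, and its derivative is zero almost everywhere. Its smoothed gradient is $\int\varphi_\sigma(z-x)\,df(z)>0$. For the second claim, use the Takagi function, which is computable and nowhere differentiable. □

The theorem of Scheffler et al. [2026] is not contradicted, since these responses are not piecewise-$\mathcal C^1$. Rather, its hypothesis does not pass from the simulator to the system being simulated.

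**Perturbing all sliders.** The effect is not confined to a thin set of launch states. If $F$ realizes $g$, add a coordinate $s$ with $\dot s=1$. Drive $w$ to zero at unit speed while $s<0$, and run $F$ when $s>0$. This field is well posed. From every state in the open set

$$-2<s<-1,\qquad \|w\|<1,\qquad 0<x<e<2,$$

its output at time $4$ is $e\,g(x/e)$. Multiplying the field by $4$ and applying Lemma 1 gives this output on an open set of slider velocities.

### 4.2 Refining the simulator increases variance without bound

One can still apply (3) to a simulator. The next bound holds however that simulator is designed.

**Proposition 2.** *There is an experiment with the following property. For every $k\ge0$, every piecewise-$\mathcal C^1$ function $\tilde f$ with $\sup|\tilde f-f|\le2^{-k}$ and jumps $s(z)$ satisfies, at $x=0$ and $\sigma=1$,*

$$\mathbb E|\tilde f'(\omega)|+\sum_z\varphi_1(z)\,|s(z)|\ \ge\ \Psi(k).$$

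*If $\tilde f$ is also Lipschitz, then one FoBG sample has variance at least $\Psi(k)^2-16$, and CFoBG with $S\ge2$ antithetic pairs has standard deviation at least $\Psi(k)/S-4$.*

### 4.3 No efficient unbiased estimator and no convergence rate

The remaining obstruction also applies to zeroth-order methods, and it occurs for a linear response. Here an *algorithm* is a Turing machine with fair coins and rational outputs, and it may be tailored to the experiment. In (2), we select the lexicographically smallest $v^+$.

**Proposition 3.** *There is an experiment with response $f(x)=\alpha x$ on $[0,1]$ whose smoothed gradient $\xi=f_1'(0)$ has the following properties.*

*(i) No algorithm with finite expected running time outputs an estimate of $\xi$ that is unbiased and has finite variance.*

*(ii) For every algorithm there are infinitely many $k$ such that, on input $k$, it returns $\xi$ to accuracy $3^{-k}/4$ within $\Psi(k)$ steps with probability at most $\frac12$.*

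*(iii) For infinitely many $k$, the step $h=1/\Psi(k)$ gives $|(f^h)_1'(0)-\xi|>3^{-k}/4$.*

For example, take $\Psi(k)=2^{k^2}$. The discretization bias of the smoothed gradient then tends to zero, but it is not $O(h^\varepsilon)$ for any $\varepsilon>0$.

### 4.4 Uniqueness cannot be tested

**Proposition 4.** *No algorithm decides whether a given rational mechanism has a unique motion on $[0,1]$ from a given rational initial velocity. This remains true for instances in which a motion exists and all motions keep their contacts closed.*

## 5 Conclusion

For Coulomb friction with constant Jacobians, closed contacts and bounded forces, uniqueness of the motion implies that the response is continuous, and computable when the data are rational. It implies nothing else about the response. Guarantees on gradient formulas, estimator variance or discretization bias that hold uniformly as the time step vanishes therefore need further assumptions on the mechanism.

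**Limitations and future work.** First, our mechanisms are large and purpose-built. They have redundant tangential directions and contacts that are sometimes unloaded. Their motions are unique, but their contact forces and discrete steps need not be. We make no claim about typical robots.

Second, the construction uses exact relations between coefficients. We do not know whether singular responses persist on an open set of mechanisms, or how few contacts they require.

Third, the results suggest where positive theorems should be sought. If normal loads are prescribed constants, the sliding velocities follow the gradient flow of a convex function, which is nonexpansive. If Brownian noise is added to every coordinate of a switching field, the flow is Sobolev differentiable [Mohammed et al., 2015]. It remains open how much load coupling, or how little noise, is compatible with a first-order calculus.

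## A Proofs for Section 3.1

**Setting.** We use three standard facts [Aubin and Cellina, 1984, Filippov, 1988]. Below, $B(u,\varepsilon)$ is a closed ball.

- *Closure theorem.* Let $F$ be a bounded set-valued map with closed graph and convex values. Suppose that $u_j(0)$ converges and that $\dot u_j(t)\in\operatorname{conv}F(B(u_j(t),\varepsilon_j))$ almost everywhere, with $\varepsilon_j\to0$. Then a subsequence converges, uniformly on bounded intervals, to a solution of $\dot u\in F(u)$.
- *Measurable selection.* A measurable set-valued map with nonempty compact values has a measurable selection. We use this to recover forces from accelerations.
- *Level sets.* A Lipschitz function of time has zero derivative almost everywhere on each of its level sets.

**Proof of Lemma 1.** *Step 1: weights.* Write $F$ as an expression with linear guards $\gamma_1,\dots,\gamma_m$, numbered so that each test precedes the tests nested inside it. Give the whole expression weight $1$. A sum passes its weight to both terms. Test $i$, of weight $\theta_i$, gives $(\theta_i-\beta_i)/2$ to its first branch and $(\theta_i+\beta_i)/2$ to its second.

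Each $\theta_i$ is an affine function of $\beta_1,\dots,\beta_{i-1}$. It lies in $[0,1]$ whenever $|\beta_l|\le\theta_l$ for all $l<i$. Let $W(\beta)\in\mathbb R^k$ be the weighted sum of the constant vectors in the expression, which is affine in $\beta$. Induction on the expression gives

$$F(u)=\big\{W(\beta):\ \beta_i\in-\theta_i(\beta)\operatorname{Sgn}\gamma_i(u)\ \text{ for }i\le m\big\}. \tag{4}$$

*Step 2: the mechanism.* Take sliders with velocities $p=(p_0,\dots,p_k)$, and $m+k+1$ further coordinates $z_i$, which are the contact gaps. The first $m$ contacts perform the tests, and the others are brakes on the sliders. Define a matrix $\Gamma$ by

$$(\Gamma p)_i=\gamma_i(p_1-p_0,\dots,p_k-p_0)\quad(i\le m),\qquad (\Gamma p)_{m+1+j}=p_j\quad(0\le j\le k).$$

With $W_0=0$, set

$$\theta_{m+1+j}(\beta)=\Lambda+\sum_{i\le m}\Gamma_{ij}\beta_i-W_j(\beta).$$

Here $\Lambda$ is an integer large enough that these functions are positive whenever $|\beta_1|,\dots,|\beta_m|\le1$. Altogether $\theta(\beta)=\theta^0+L\beta$, with $L$ strictly lower triangular. Choose

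$$N=[\,0\ \ I\,],\qquad T=[\,\Gamma\ \ -L^\top/\mu\,],\qquad \tau=(\Lambda\mathbf 1,\,-\theta^0/\mu).$$

The equations of motion become

$$\dot p=\Lambda\mathbf 1+\Gamma^\top\beta,\qquad \ddot z=\lambda-\theta(\beta)/\mu .$$

*Step 3: contacts stay closed.* We show by induction that $z_i\equiv0$ and $\mu\lambda_i=\theta_i$. If this holds for all $l<i$, Coulomb's law gives $|\beta_l|\le\theta_l$, so $\theta_i\ge0$. On a maximal interval where $z_i>0$, we have $\lambda_i=0$ and hence $\ddot z_i\le0$. At its left endpoint $z_i=\dot z_i=0$, because $z_i$ is nonnegative, is $\mathcal C^1$, and starts at rest. No such interval can exist, which proves the claim.

It follows that all forces are bounded by a constant, and so $\|\dot p\|\le C_0$ for some $C_0$.

*Step 4: the sliders.* If all $p_j(0)>C_0$, then all $p_j$ stay positive on $[0,1]$. Hence $\beta_{m+1+j}=-\theta_{m+1+j}$ and $\dot p_j=W_j(\beta)$. So $p_0$ is constant, and (4) gives $\dot u\in F(u)$. Conversely, (4) and measurable selection turn every solution of $\dot u\in F(u)$ into a motion with $z\equiv0$.

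*Step 5: time-stepping.* From $z=\dot z=0$, the scheme gives $z_i^+=h^2(\lambda_i-\theta_i/\mu)$. Inductively $\theta_i\ge0$, so $z_i^+>0$ would force $\lambda_i>0$ and violate complementarity. Thus $z^+=0$ and $\mu\lambda=\theta$. As in Step 4, the scheme is then equivalent to $u^+\in u+hF(u^+)$. This inclusion has a solution by Kakutani's fixed-point theorem. □

**Proof of the "only if" statements in Theorem 1.** Let the integer $C$ bound the normal forces of a regular experiment. Let $F(v)$ be the set of vectors $\tau+N^\top\lambda+T^\top\beta$ that lie in $\ker N$, where $0\le\lambda_i\le C$ and $\beta_i\in-\mu\lambda_i\operatorname{Sgn}(T_iv)$. This map has a closed graph and convex values, and it is bounded by an integer $C'$. From each launch state, the motion is the only solution of $\dot v\in F(v)$ on $[0,1]$.

For an integer $J$, let $\mathcal S_J(x)$ be the set of values $\ell(v_J)$ over all chains

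$$v_{i+1}\in v_i+J^{-1}\operatorname{conv}F\big(B(v_i,C'/J)\big),\qquad 0\le i<J,$$

launched from some $x'\in[0,1]^n$ with $\|x'-x\|\le1/J$. Sampling the motion at times $i/J$ shows that $\mathcal S_J(x)$ contains $f(x')$ for each such $x'$. The closure theorem, uniqueness and compactness of the cube give

$$\sup_x\operatorname{diam}\mathcal S_J(x)\to0\qquad(J\to\infty).$$

Hence $f$ is continuous.

For rational data, these sets have explicit first-order definitions over the reals, with convex hulls expressed through Carathéodory's theorem. The first-order theory of the reals is decidable [Tarski, 1951]. We can therefore find $J$ for which all diameters are below a given $\varepsilon$, and approximate a point of $\mathcal S_J(x)$ at every point $x$ of the grid of mesh $1/J$. PA interpolation then approximates $f$ within $O(\varepsilon)$. □

## B Proofs for Section 3.2

**Setting.** We write $\partial_y$ for the unit vector of a coordinate $y$, and $|M|$ for an integer bound on the speed of a field $M$. Coordinates not mentioned in a field have zero velocity. We use three constructions.

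- *Assignment.* If the PL functions $\gamma_i$ do not depend on the coordinates $y_i$, let $\langle y\leftarrow\gamma\rangle=\sum_i\operatorname{Sgn}(\gamma_i-y_i)\,\partial_{y_i}$. Each $y_i$ moves to its target at unit speed and stays there, so this field is well posed.
- *Transfer.* The field $\operatorname{if}(y;\,-\partial_y\pm\partial_{y'},\,0)$ adds $\pm y_+$ to $y'$ at unit speed and then stops. It is well posed, since its velocity vanishes almost everywhere on $\{y=0\}$.
- *Sequencing.* Let $F_1,\dots,F_m$ be well-posed fields that fix $e$, and let $0<t_1<\dots<t_m$ be rational. Add a timer $s$ and form
$$\partial_s+\operatorname{if}\big(t_1e-s;F_1,\operatorname{if}(t_2e-s;F_2,\dots,\operatorname{if}(t_me-s;F_m,0))\big).$$
Each new guard vanishes at most once, at a time determined by the initial state. The field is therefore well posed. From $e=1$ and $s=0$, it runs the $F_i$ in order and then freezes everything except $s$. Multiplying it by a constant makes it finish by time $1$.

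**Proof of Lemma 2.** For a PA map, multiply its constant terms by $e$ and assign the resulting PL map to the output coordinates. For pairs and compositions, run the two fields in sequence with separate work coordinates. In a composition, the second field reads the output of the first as its input. □

**Proof of Lemma 3.** After an affine change, assume $0\le Q\le1$. Let $M$ realize $x\mapsto(1,P(x),Q(x))$ on coordinates $(E,X,w)$, with outputs $w_1,w_P,w_Q$. Add an accumulator $Y$, and consider the well-posed fields

$$
\begin{aligned}
F_1&=2M, & F_2&=2\,\langle(E,X)\leftarrow\rho\,(w_1,w_P)\rangle,\\
F_3&=2\operatorname{if}(w_Q;\,\partial_Y-\partial_{w_Q},\,0), & F_4&=4|M|\,\langle w\leftarrow0\rangle .
\end{aligned}
$$

Add a clock $c\in\mathbb R^2$ with amplitude $r=|c_1|+|c_2|$, and one more coordinate $R$. Number the quadrants of the $c$-plane counterclockwise, starting with the positive one, and give them the clock velocities

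$$b_1=(-1,\kappa),\quad b_2=(-\kappa,-1),\quad b_3=(1,-\kappa),\quad b_4=(\kappa,1).$$

By testing $c_1$ and $c_2$, form the field $G$ that equals $b_i-(1-\kappa)\partial_R+F_i$ in quadrant $i$. Finally, set

$$F=\operatorname{if}(\gamma;G,0),\qquad \gamma=\min(R,\,2r-R).$$

*Step 1: $F$ is well posed.* Along any solution, $\dot u\in\theta(t)G(u)$ for some $\theta(t)\in[0,1]$, and $\dot R=-(1-\kappa)\theta$. We claim that $\theta=0$ at almost every time when $c$ lies on an axis.

On a half-axis, both adjacent velocities $b_i$ cross it in the same direction. The transverse velocity vanishes almost everywhere there, which forces $\theta=0$. At $c=0$ we have $\gamma=-|R|$. So either $\gamma<0$ and $\theta=0$, or $R=0$, where $\dot R=0$ almost everywhere. This proves the claim.

In the open quadrants $\dot r=-(1-\kappa)\theta$, and by the claim this holds almost everywhere. Therefore $\dot\gamma=-(1-\kappa)\theta$. We have $\theta=1$ on $\{\gamma>0\}$ and $\theta=0$ almost everywhere on $\{\gamma\le0\}$. So every solution follows $G$ until

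$$t_*=\gamma(u(0))_+/(1-\kappa),$$

and is constant afterwards.

Before $t_*$ we have $r\ge\gamma>0$. The clock thus crosses the half-axes at times that are determined by $c(0)$ and can accumulate only at $t_*$. Between crossings, the other coordinates follow a single well-posed field $F_i$. The solution is unique.

*Step 2: the run.* Use an assignment to prepare $(E,X)=(1,x)$, $c=(1,0)$ and $R=1$, with $w=0$ and $Y=0$. Then $t_*=16$. Turn $j$ of the clock starts at amplitude $\rho^j$. Its first quadrant lasts $\rho^j$, and each of the others lasts at least $\kappa^3\rho^j\ge\rho^j/2$.

Suppose that turn $j$ starts with $(E,X,w)=(\rho^j,\rho^jP^j(x),0)$. By scaling, quadrant 1 produces

$$(w_1,w_P,w_Q)=\rho^j\big(1,\,P^{j+1}(x),\,Q(P^j(x))\big),\qquad \|w\|\le2|M|\rho^j .$$

Quadrant 2 sets $(E,X)=\rho^{j+1}(1,P^{j+1}(x))$. Quadrant 3 adds $\rho^jQ(P^j(x))$ to $Y$. Quadrant 4 resets $w$ to zero. The chosen speeds let each of these operations finish in time.

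By induction, $Y$ equals the required sum at time $t_*$. Sequencing completes the realization. □

**Proof of Lemma 4.** *(a)* Let $\Delta(x)=2\min(x,1-x)$. We use the classical identity $\sum_{j\ge1}4^{-j}\Delta^j(x)=x-x^2$ on $[0,1]$, as in Yarotsky [2017]. Apply Lemma 3 to

$$P(s,y)=\tfrac1{4\rho}\big(s,\ 2\min(y,s-y)_+\big),\qquad Q(s,y)=y.$$

At $(1,x)$ the sum equals $2x-x^2$. So squaring is realizable, and so is

$$xy=2\big(\tfrac{x+y}2\big)^2-\tfrac12x^2-\tfrac12y^2 .$$

Other bounded factors are first rescaled to $[0,1]$.

*(b)* Keep a center $\zeta$ and a radius $\nu$ in registers. The instructions are *wait*, *emit*, and, for each register $y$,

$$y\leftarrow0,\qquad y\leftarrow1,\qquad y\leftarrow y/2,\qquad y\leftarrow(y+1)/2 .$$

Form an infinite instruction word as follows. For each $j$, load the center and radius of $t_j$, wait until the position $m$ in the word satisfies $\rho^m\le\varepsilon_j$, and emit.

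We need a PA iteration that produces this word, one instruction per step, as a vector of $0/1$ indicators. The encodings are standard [Siegelmann and Sontag, 1994, Koiran et al., 1994]. Case distinctions are PA, because $by=\min(b,y)$ for $b\in\{0,1\}$ and $y\in[0,1]$.

- For an arbitrary word, store the indicator sequence $(b_m)$ of each instruction as the real number $\pi=\sum_{m\ge0}2b_m3^{-m-1}$. Then $b_0=\operatorname{clip}(3\pi-1)$, and the map $\pi\mapsto3\pi-2b_0$ shifts the sequence.
- For a computable word, use the fact that machines with finitely many states and counters, equipped with increments, decrements and zero tests, simulate Turing machines [Minsky, 1967]. Such a machine can produce the word, with additional waits inserted. Store its state as $0/1$ indicators, and store a counter of value $i$ as $y=2^{-i}$. Increments and decrements halve and double $y$, and the zero test is $(2y-1)_+$. All constants are rational.

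Let $P$ advance this generator, execute the current instruction and keep $x$ fixed, with all coordinates clipped to $[0,1]$. Let $Q$ be the minimum of the *emit* indicator and $(\nu-\|x-\zeta\|)_+$. If the emissions occur at steps $m_j$, Lemma 3 realizes $\sum_j\rho^{m_j}t_j$, and $\rho^{m_j}\le\varepsilon_j$. The series $\sum_m\rho^mQ\circ P^m$ has PA terms and a geometric tail. It is therefore continuous, and it is computable in the rational case.

*(c)* List all tents such that $\psi>0$ on the closed box $\{x\in[0,1]^l:\|x-\zeta\|\le\nu\}$, padding the list with zero tents. Apply (b) with $\varepsilon_j=2^{-j-1}$. If $\psi$ is computable, positivity on a box can be confirmed in finite time whenever it holds, so the list can be generated by an algorithm. □

**Proof of Lemma 5.** *Step 1: a flat function.* For $i\ge0$, take the tent with center $2^{-i}$ and radius $2^{-i-1}$. Apply Lemma 4(b) with

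$$\varepsilon_i=2^{-i-1}\min\big(\{1\}\cup\{a_j\delta_j/4:\ a_j>2^{-i-1}\}\big),$$

where the minimum is over a finite set. The resulting function $\eta$ is continuous and realizable. It satisfies $\eta(0)=0$ and

$$0<\eta(a)\le a\quad(0<a\le1),\qquad \eta\le a_j\delta_j/4\ \text{ on }[0,a_j]. \tag{5}$$

*Step 2: the field.* Write $\bar a=\min(a,\frac12)$. Let $M$ realize

$$a\mapsto\big(\bar a,\ (1+\bar a)(\bar a-\eta(\bar a))\big),$$

with input coordinate $A$, work coordinates $w$ and outputs $w_1,w_2$. Introduce a clock $c\in\mathbb R^2$, and replace the unit coordinate in all guards of $M$ by $r=|c_1|+|c_2|$. Put

$$K=2\max(1,|M|),\qquad D=\|(A,w)\|/(5K).$$

Define four guards and four fields:

| $i$ | $\gamma_i$ | $F_i$ |
|---|---|---|
| 1 | $\min(c_1,c_2)-D$ | $2M$ |
| 2 | $\min(-c_1,c_2)-D$ | $2\,\langle A\leftarrow\min(r,(w_2)_+)\rangle$ |
| 3 | $\min(-c_1,-c_2)-D$ | $\operatorname{if}(w_1;\,-\partial_{w_1}-\partial_{c_2},\,0)$ |
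| 4 | $\min(c_1,-c_2)+D$ | $K\,\langle w\leftarrow0\rangle$ |

On the coordinates $(c,A,w)$, let

$$F=-\operatorname{Sgn}(c_2)\,\partial_{c_1}+\operatorname{Sgn}(c_1)\,\partial_{c_2}+\sum_{i=1}^4\operatorname{if}(\gamma_i;F_i,0). \tag{6}$$

We call gate $i$ *open* when $\gamma_i>0$ and *closed* when $\gamma_i<0$. At most one gate is open at any state.

Every solution has the following properties. Each $F_i$ has speed at most $K$, so $|\dot D|\le\frac45$. When $c\ne0$, the clock turns counterclockwise and crosses the half-axes transversally. In an open quadrant, $\dot c_1$ and $\dot c_2$ have fixed signs and magnitude at least $1$. Hence the four functions

$$c_1-D,\qquad -c_1-D,\qquad c_2-D,\qquad -c_2-D \tag{7}$$

are strictly monotone there, in directions fixed by the quadrant. Finally, $r$ is nondecreasing, and only $F_3$ changes it.

*Step 3: local uniqueness away from the origin.* Consider two solutions from the same state with $c\neq0$. For small $t>0$, they lie in the same open quadrant. By monotonicity, the functions (7) then have the same nonzero signs on both solutions, and these signs determine which gates are open and which are closed. Both solutions therefore follow the same constant rotation velocity, plus the same field $F_i$ or none. Since $r$ is constant under $F_1$ and $F_2$, each case has a unique solution. So the two solutions agree for a short time.

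Near a state with $c=0$ and $D>0$, gate 4 is open and the others are closed. Then $r$ stays zero and the solution follows $F_4$, so it is again locally unique.

*Step 4: one turn.* A *turn* begins when $c$ lies on the positive $c_1$-axis. Let $r,A,w$ be the values at its start and $r^+,A^+,w^+$ the values at its end. Each of the first three quadrants lasts $r$, and the fourth lasts $r^+\ge r$.

The norm of $w$ can grow only in quadrant 1, by at most $Kr$. Throughout quadrant 4, $w$ is driven to zero at speed $K$. Every turn therefore satisfies

$$\|w^+\|\le\|w\|. \tag{8}$$

Call a turn *clean* if $w=0$ and $a:=A/r\in[0,1]$. During a clean turn, $A$ stays in $[0,r]$ and $\|w\|\le Kr$, so $D\le r/5$. For $i\le3$, the guard $\gamma_i$ is, in quadrant $i$, the minimum of an increasing and a decreasing function. Gate $i$ is thus open on a single interval, which contains the middle half of that quadrant.

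Gate 4 is closed from the opening of gate 1 to the closing of gate 3. Indeed, on this interval $c_2>D$ up to the middle of quadrant 2, and $-c_1>D$ from then on.

Consequently $M$ runs from $w=0$ for at least $r$ units of its own time, and it produces

$$w_1=r\bar a,\qquad w_2=r(1+\bar a)(\bar a-\eta(\bar a))\in[0,r].$$

Gate 2 then sets $A$ to $w_2$, and gate 3 adds $w_1\le r/2$ to the amplitude. By (8), the next turn is clean too, and

$$r^+=(1+\bar a)\,r,\qquad a^+=\bar a-\eta(\bar a). \tag{9}$$

*Step 5: no solution leaves the origin.* While $r=0$, Step 3 shows that $D$ cannot increase when it is positive. So a solution from the origin stays there as long as $r=0$. If it ever leaves, we may shift time so that it starts at the origin and $r(t)>0$ for all $t>0$. We have $0\le A\le r$ throughout, because $A$ moves only toward targets in $[0,r]$ and $r$ is nondecreasing.

Within a quadrant, one of $|c_1|,|c_2|$ increases backward in time. The clock therefore cannot emerge from $0$ inside a single quadrant. So there are infinitely many past turns, which we index by $i\le0$. Their durations are summable, so $r^{(i)}\to0$ as $i\to-\infty$. Their starting times thus tend to $0$, and $w^{(i)}\to0$. By (8), every $w^{(i)}$ is zero, and all these turns are clean.

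By (9), the ratios $a^{(i)}$ lie in $[0,\frac12]$ and satisfy $a^{(i+1)}=a^{(i)}-\eta(a^{(i)})$. As $i\to-\infty$, they increase to a limit $a_*$ with $\eta(a_*)=0$. By (5), $a_*=0$. Then all ratios vanish, and $r^{(i)}$ is a positive constant. This contradicts $r^{(i)}\to0$.

Solutions are thus locally unique from every state, and $F$ is well posed.

*Step 6: amplification.* Given $(\delta,a)$, prepare $c=(\delta,0)$, $A=\delta\bar a$ and $w=0$. Run $F$ for time $14$ and output $\min(1,r)$. By sequencing, this defines a realizable map $\operatorname{amp}$. Step 5 gives $\operatorname{amp}(0,a)=0$.

Now let $a=a_j$ and $\delta\ge\delta_j$, and index the turns by $i\ge0$. If $\delta\ge a$ there is nothing to prove, so assume $\delta<a$. By (5) and (9), the ratio loses at most $a\delta/4$ per turn. Hence, for $i\le2/\delta$,

$$r^{(i+1)}-r^{(i)}\ \ge\ \tfrac a2\,r^{(i)}\ \ge\ \tfrac{a\delta}2 .$$

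The first index $I$ with $r^{(I)}\ge a$ therefore satisfies $I\le\lceil2/\delta\rceil$, and $r^{(I)}\le\frac32a$. Turn $i$ lasts at most $\frac92r^{(i)}$. So turn $I$ begins by time

$$\sum_{i<I}\tfrac92\,r^{(i)}\le\frac9a\sum_{i<I}\big(r^{(i+1)}-r^{(i)}\big)\le\frac{27}2<14 .$$

Since $r$ is nondecreasing, $\operatorname{amp}(\delta,a_j)\ge a_j$. □

## C Proofs for Section 4

**Proof of Proposition 2.** On each interval $[2^{-k-1},2^{-k}]$, let $f$ consist of $3\cdot2^k\Psi(k)$ equal triangular teeth of height $3\cdot2^{-k}$, and set $f(0)=0$. This function is computable, so Theorem 1 applies.

If $\sup|\tilde f-f|\le2^{-k}$, then $\tilde f$ has variation at least $2\cdot2^{-k}$ across each tooth of the $k$-th interval. Its total variation on $[0,1]$ is thus at least $6\Psi(k)$. Since $\varphi_1\ge\frac16$ on $[0,1]$, the first claim follows.

Now let $\tilde f$ be Lipschitz, and note that $|\tilde f|\le4$. Then $\mathbb E\tilde f'(\omega)^2\ge\Psi(k)^2$, while $|\mathbb E\tilde f'(\omega)|=|\mathbb E\,\omega\tilde f(\omega)|\le4$. This gives the bound for FoBG.

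For CFoBG, put $b_i=\frac12(\tilde f'(\omega_i)+\tilde f'(-\omega_i))$. By Scheffler et al. [2026, Eq. (24)], the estimator equals $Z+U$, where

$$Z=\frac1S\sum_i\frac{\omega_i\big(\tilde f(\omega_i)-\tilde f(-\omega_i)\big)}2,\qquad U=\frac1{S(S-1)}\sum_{i\ne l}(1-\omega_i^2)\,b_l .$$

The standard deviation of $Z$ is at most $4$, and $\mathbb EU=0$. In the expansion of $U^2$, the product of the terms $(i,l)$ and $(i',l')$ has expectation:

- $2\,\mathbb E[b_lb_{l'}]\ge0$ if $i=i'$;
- $\big(\mathbb E[(1-\omega_1^2)b_1]\big)^2\ge0$ if $(i',l')=(l,i)$;
- zero otherwise.

Keeping only identical pairs gives $\mathbb EU^2\ge2\,\mathbb Eb_1^2/S^2$. Since $\tilde f'$ vanishes on the negative axis, $2\,\mathbb Eb_1^2=\mathbb E\tilde f'(\omega)^2\ge\Psi(k)^2$. The triangle inequality for standard deviations completes the proof. □

**Proof of Proposition 3.** Make an effective list containing two kinds of items, with each item appearing infinitely often:

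- all algorithms;
- all experiments obtained, as in the proof of Theorem 1, from rational switching fields with designated unit, input and output coordinates, whether or not the field is well posed.

For $k\ge1$, define a real number $t_k$ from the $k$-th item.

If the item is an algorithm, run it on input $k$ for $\max(\Psi(k),2^{k^2})$ steps, and count unfinished runs as output $0$. Let $t_k$ be a median of the output. It is found by enumerating the coin sequences.

If the item is an experiment, let $t_k=(f^h)_1'(0)=\mathbb E[\omega f^h(\omega)]$ with $h=1/\Psi(k)$. By Lemma 1, every step has a nonempty compact set of solutions $v^+$, so $f^h$ is well defined. Its graph is defined by a first-order formula in rational linear inequalities. Quantifier elimination therefore describes $f^h$ by finitely many rational affine pieces, possibly with jumps, and $t_k$ can be computed to any precision.

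Start from $I_0=[0,1]$. Approximate $t_k$ within $3^{-k}/8$, and let $I_k$ be whichever outer third of $I_{k-1}$ is farther from this approximation. The common point $\xi$ of the intervals $I_k$ is computable, and

$$|\xi-t_k|>3^{-k}/4\qquad\text{for all }k. \tag{10}$$

Use Theorem 1 to realize $f(x)=\alpha x$ with $\alpha=\xi/\mathbb P(0<\omega<1)$. Then $f_1'(0)=\xi$.

This experiment appears infinitely often in the list, so (10) gives (iii). If the algorithm at position $k$ returned $\xi$ to accuracy $3^{-k}/4$ in the allotted time with probability above $\frac12$, its median would violate (10). This gives (ii), and also the same statement with $2^{k^2}$ steps.

For (i), suppose that such an estimator exists, and average $O(9^k)$ independent runs. By the Chebyshev and Markov inequalities, with probability at least $\frac34$ the average has accuracy $3^{-k}/4$ and is computed in $2^{O(k)}$ steps. For all large $k$, this contradicts the statement just proved. □

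**Proof of Proposition 4.** Given a Turing machine, build $\eta$ from the tents in Step 1 of Lemma 5, with $\varepsilon_i=2^{-i-1}$. Replace tent $i$ by zero if the machine halts within $i$ steps. The rational field (6), and its mechanism from Lemma 1, are obtained effectively. Launch all sliders at the same rational speed above $C_0$, so that $u(0)=0$. The zero solution always exists, since $0\in F(0)$.

If the machine never halts, then $\eta>0$ on $(0,1]$. Step 5 of Lemma 5 shows that the motion is unique.

If it halts, then $\eta$ vanishes on some interval $[0,a]$ with $0<a\le\frac12$. Steps 4 and 6 show that, for every $\delta>0$, the solution from $c=(\delta,0)$, $A=a\delta$, $w=0$ reaches $r\ge a$ by time $14$. Letting $\delta\to0$, the closure theorem gives a nonzero solution from the origin. After rescaling, this solution is nonzero on $[0,1]$, so the motion is not unique.

A decision procedure for uniqueness would therefore solve the halting problem. □
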